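# Sharp Limits on Step-Size Growth in a Proximal Stochastic Gradient Method with Barzilai–Borwein Step Size and Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal stochastic gradient algorithm (PSGA) of Fang, Yang and Chen compares its step size with a Barzilai–Borwein quotient. It enlarges a short step by a factor $1+\varepsilon_k$, divides a much too long step by a constant $c$, and never rejects an iterate. We determine how fast the accumulated growth $H_k=\prod_{j\le k}(1+\varepsilon_j)$ may increase on convex composite problems. With mini-batch quotients and prescribed $\varepsilon_k$, the method converges uniformly over the problem class if and only if $H_k=o(\ln k)$. In that range the iterates converge almost surely and the last objective gap is at most $k^{-1+o(1)}$, with a fixed batch size and an unknown Lipschitz constant. With exact quotients the threshold is $\exp\sqrt{2\ln c\,\ln k}$, and we find the exact worst-case exponent of the last gradient norm. For the growth factor of the original algorithm, we construct a smooth convex function of two variables on which the iterates are unbounded.

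## 1 Introduction

We study the convex composite problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E[\Lambda(x;\xi)],\tag{1.1}$$
where each loss $\Lambda(\cdot;\xi)$ is convex and $L$-smooth and $r$ is a convex regularizer. Sparse logistic regression and the Lasso have this form.

Recursive gradient estimators such as SARAH [13], STORM [5] and PAGE [11] evaluate one mini-batch at two consecutive iterates. If $\mu_k$ and $\nu_k$ are the batch gradients at $x_k$ and $x_{k-1}$, the short Barzilai–Borwein (BB) quotient [2]
$$\tau_k=\frac{\langle\mu_k-\nu_k,\,x_k-x_{k-1}\rangle}{\|\mu_k-\nu_k\|^2}\tag{1.2}$$
therefore costs no further gradients. Fang, Yang and Chen [7] use it in the rule
$$\eta_k=\begin{cases}(1+\varepsilon_k)\eta_{k-1},&\tau_k\ge\eta_{k-1},\\ \tau_k,&\eta_{k-1}/2<\tau_k<\eta_{k-1},\\ \eta_{k-1}/c,&\tau_k\le\eta_{k-1}/2,\end{cases}\tag{1.3}$$
with $\varepsilon_k=1/\tau_k$ and $c=2\sqrt{\sqrt m+1}$, where $1/m$ is the probability of computing a full gradient. The rule is meant to prevent the divergence of BB steps on general convex functions. However, the proofs in [7] assume an upper bound on $\eta_k$ that (1.3) violates at every iteration (Remark 3.6). They do not show whether the rule itself stabilizes the method.

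Other methods control increasing step sizes in different ways. The adaptive gradient method of Malitsky and Mishchenko [12] and AdaBB [17] allow geometric growth, but they use exact gradients and cut the step at once to the scale of the secant estimate. Ye et al. [16], following Hoai and Thai, use exact gradients and require $\sum_k\varepsilon_k<\infty$. In the stochastic setting, Aujol et al. [1] prove almost sure convergence for square-summable steps, and Ji and Lan [8] adapt the batch sizes to variance estimates. Jin et al. [9] clip a BB step at a level that depends on the smoothness constants. AdaGrad-type variance reduction [10] needs no such constant, but its steps do not increase.

This leaves a natural question about (1.3): **how much growth can its two decreasing branches compensate for?** To our knowledge the question has not been studied. Our contributions are as follows.

- With mini-batch quotients, $m\ge2$ and prescribed $\varepsilon_k$, convergence is uniform if and only if $H_k=o(\ln k)$ (Theorems 3.10 and 4.2). Summable growth is therefore unnecessary. The necessity of $o(\ln k)$ holds however sharply the step is cut.
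- Whenever $H_k=O(\ln k)$, the whole sequence of iterates converges almost surely. The last objective gap and the best subgradient norm are at most $k^{-1+o(1)}$. The stationarity rates stated in [7], and in [4] for PAGE with convex losses, are $O(k^{-1/2})$ in expectation and require steps bounded in terms of $L$.
- With exact quotients, put
$$\beta=\limsup_{k\to\infty}\frac{(\ln H_k)^2}{2\ln c\,\ln k}.\tag{1.4}$$
For $0<\beta<\infty$, the worst-case exponent of the last gradient norm is exactly $\beta-1$ (Theorems 3.8 and 4.1).
- For every $L$, $m$ and admissible initial step, the original PSGA has unbounded iterates on some noise-free convex problem in $\mathbb R^2$ (Theorem 4.1).

Section 2 states the algorithm. Section 3 gives the assumptions and proves the upper bounds. Section 4 constructs matching examples, and Section 5 concludes.

## 2 Algorithms

Algorithm 1 is the method of [7], with $r$ as its own surrogate and with $\varepsilon_k$ and $c$ left free.

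> **Algorithm 1 (PSGA with growth factors $\varepsilon_k$)**
>
> **Step 1.** Choose $x_0=x_1\in\operatorname{dom}r$, $\eta_0>0$, $c\ge2$ and positive integers $l,m$. Put $\theta_k=\frac1{k+1}$ and $\rho_k=\frac k{k+1}$, and set $k=1$.
>
> **Step 2.** Draw $l$ fresh independent samples. Let $\mu_k$ and $\nu_k$ be their average gradients at $x_k$ and $x_{k-1}$.
>
> **Step 3.** Compute $\tau_k$ by (1.2), with $\tau_k=+\infty$ if $\mu_k=\nu_k$. Compute $\eta_k$ by (1.3).
>
> **Step 4.** If $k=1$, put $v_1=\hat v_1=\mu_1$. Otherwise put $\hat v_k=\mu_k+(1-\theta_k)(v_{k-1}-\nu_k)$ and toss an independent coin. With probability $1/m$ set $v_k=\nabla f(x_k)$ (a *refresh*); otherwise set $v_k=\hat v_k$.
>
> **Step 5.** Put $y_k=\operatorname{prox}_{\eta_kr}(x_k-\eta_kv_k)$ and $x_{k+1}=x_k+\rho_k(y_k-x_k)$.
>
> **Step 6.** Increase $k$ by one and go to Step 2.

The factor $\varepsilon_k\ge0$ may depend on everything observed before the $k$-th coin, except that $\varepsilon_1$ is deterministic. We call the factors *prescribed* if they form a fixed sequence. The *original rule* takes $\varepsilon_k=1/\tau_k$ in the first branch of (1.3) and $\varepsilon_k=0$ otherwise.

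**Table 1.** Conditions under which increasing step sizes are analyzed.

| Method | Curvature estimate | Restriction on growth | Uses $L$ |
|---|---|---|---|
| AdGD [12], AdaBB [17] | exact | bounded ratio, immediate cut | no |
| AdaPGNC [16] | exact | $H_k=O(1)$, immediate cut | no |
| Ada-BPSG [9] | sampled | fixed cap | yes |
| PSGA [7] | sampled | assumed cap | yes |
| Theorem 3.8 | exact | $\beta<1$ | no |
| Theorem 3.10 | sampled | $H_k=O(\ln k)$ | no |

**Remark 2.1.** Unbounded growth lets the method forget a poor initial step. Suppose the factors are prescribed, $H_k\to\infty$, and eventually $\tau_k\ge\bar\tau$. From then on, every step below $\bar\tau$ takes the first branch, and no decrease ends below $2\bar\tau/c$. Hence $\liminf\eta_k\ge2\bar\tau/c$ for every $\eta_0$. Summable factors keep $\eta_k\le\eta_0H_\infty$ forever. An unbounded choice covered by all our upper bounds is $\varepsilon_k=1/(2k(1+\ln k))$.

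## 3 Convergence Analysis

We first fix the setting and recall two standard lemmas.

**Assumption 3.1.** The function $r$ is proper, closed and convex, and $F$ has a minimizer $x^*$. Each $\Lambda(\cdot;\xi)$ is convex with $L$-Lipschitz gradient. For some $\sigma>0$ and all $x$,
$$\mathbb E\nabla\Lambda(x;\xi)=\nabla f(x),\qquad\mathbb E\|\nabla\Lambda(x;\xi)-\nabla f(x)\|^2\le\sigma^2.$$

This assumption holds throughout. Write $\Delta_k=F(x_k)-F(x^*)$.

**Definition 3.2.** The class $\mathcal P(L,\sigma,R)$ consists of all such problems and starting points, in any dimension, with $\|x_1-x^*\|\le R$ and $\Delta_1\le LR^2$. Algorithm 1 *converges uniformly* on this class if, for every $\gamma>0$,
$$\lim_{k\to\infty}\ \sup_{\mathcal P(L,\sigma,R)}\ \mathbb P\Big(\sup_{j\ge k}\Delta_j>\gamma\Big)=0.$$
A problem is *noise-free* if $\Lambda(\cdot;\xi)=f$ for all $\xi$. In that case $v_k=\nabla f(x_k)$ for all $k$.

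**Lemma 3.3** ([6, 14]).

(a) Let $M_k,Z_k\ge0$ be adapted, with $\mathbb EM_1<\infty$ and $\mathbb E[M_{k+1}\mid\mathcal F_k]\le M_k-Z_k$. Then $M_k$ converges and $\sum Z_k<\infty$ almost surely. Moreover, $\mathbb P(\sup_kM_k\ge a)\le\mathbb EM_1/a$ for $a>0$.

(b) A series of martingale differences converges almost surely on the event that its conditional variances are summable.

**Lemma 3.4** ([3, Theorems 5.8 and 10.9]).

(a) If $g$ is convex and $L$-smooth, then $\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle$.

(b) Replacing $\eta$ by $\lambda\eta$ multiplies $\|x-\operatorname{prox}_{\eta r}(x-\eta v)\|$ by at most $\max\{1,\lambda\}$.

Below, $C$ denotes constants depending only on $m$, and $K$ denotes constants depending only on $L,\sigma,R,m,c,\eta_0,\varepsilon_1$. Summing over dyadic blocks shows that, for $a_k\ge0$ and $p>0$,
$$\sum_{j\le k}a_j\le k^{o(1)}\quad\Longrightarrow\quad\sum_ka_kk^{-p}<\infty.\tag{3.1}$$

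### 3.1 Basic Estimates

**Lemma 3.5.** Let $\underline\eta=\min\{\eta_0,2/(cL)\}$ and $H_0=1$. Then $\tau_k\ge1/L$, $\eta_k\ge\underline\eta$, the sequence $\eta_k/H_k$ is nonincreasing, and
$$S_k:=\sum_{j\le k}|\ln(\eta_j/\eta_{j-1})|\le2\ln H_k+\ln(\eta_0/\underline\eta).$$

*Proof.* Lemma 3.4(a), applied to the batch average, gives $\tau_k\ge1/L$. So the second branch of (1.3) returns at least $1/L$, and the third at least $2/(cL)$. Monotonicity follows from $\eta_k\le(1+\varepsilon_k)\eta_{k-1}$. The positive increments of $\ln\eta_j$ sum to at most $\ln H_k$, and all increments sum to at least $\ln(\underline\eta/\eta_0)$. This bounds $S_k$. ∎

**Remark 3.6.** In [7], $\eta_0\ge1/L$ and $c^2=4(\sqrt m+1)$. The analysis there assumes $\eta_k\le(k+1)/(c^2kL)$, which implies $\eta_k\le2/(c^2L)$. Lemma 3.5 gives $\eta_k\ge2/(cL)$, so this hypothesis holds for no $k$.

The next lemma places no restriction on the step size.

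**Lemma 3.7.** Let $\eta>0$, $\rho\in(0,1]$, $x\in\operatorname{dom}r$ and $v\in\mathbb R^n$. Put
$$y=\operatorname{prox}_{\eta r}(x-\eta v),\quad d=x-y,\quad e=\eta(v-\nabla f(x)),\quad s=-\rho d,\quad x^+=x+s,$$
and $b=\eta\langle\nabla f(x^+)-\nabla f(x),s\rangle$. Let $\bar d$ be the value of $d$ for $v=\nabla f(x)$, and let $\Delta,\Delta^+$ be the objective gaps at $x,x^+$. Then $\|d-\bar d\|\le\|e\|$ and, for every $v^+$,
$$\eta\Delta^+\le\eta\Delta-\tfrac\rho2\big(\|\bar d\|^2+\|d\|^2-\|e\|^2\big)+b,\tag{3.2}$$
$$\eta\Delta^+\le(1-\rho)\eta\Delta+\rho\langle d-e,y-x^*\rangle+b,\tag{3.3}$$
$$\|x^+-\operatorname{prox}_{\eta r}(x^+-\eta v^+)\|\le(1-\rho)\|d\|+\|s-\eta(v^+-v)\|.\tag{3.4}$$

*Proof.* The first claim and (3.4) follow from nonexpansiveness of the proximal map and $x^+-y=(1-\rho)d$.

Let $\chi(z)=\eta\langle\nabla f(x),z-x\rangle+\eta r(z)-\eta r(x)$. Convexity of $r$ and the inequality $f(x^+)\le f(x)+\langle\nabla f(x^+),s\rangle$ give
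$$\eta\Delta^+\le\eta\Delta+\rho\chi(y)+b.$$
The function $\psi=\chi+\frac12\|\cdot-x\|^2$ is 1-strongly convex, vanishes at $x$ and is minimized at $\bar y=x-\bar d$. Hence $\psi(\bar y)\le-\frac12\|\bar d\|^2$. Since $y$ minimizes $\psi+\langle e,\cdot\rangle$,
$$\psi(y)\le\psi(\bar y)+\langle e,\bar y-y\rangle-\tfrac12\|\bar y-y\|^2\le-\tfrac12\|\bar d\|^2+\tfrac12\|e\|^2.$$
This proves (3.2). Finally, $d-\eta v\in\eta\,\partial r(y)$ and convexity of $f$ give $\chi(y)\le-\eta\Delta+\langle d-e,y-x^*\rangle$, which proves (3.3). ∎

We write $d_k,e_k,\bar d_k,b_k$ for these quantities at iteration $k$. Since $x^*$ is a fixed point of the exact proximal gradient map, $\|\bar d_1\|\le(2+\eta_1L)R$.

### 3.2 Exact Quotients

The proof below uses a three-term potential of the kind used for gradient descent by Taylor and Bach [15].

**Theorem 3.8.** On every noise-free problem in $\mathcal P(L,\sigma,R)$,
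$$\frac{\|x_k-y_k\|}{\eta_k}\le\frac{KH_k^K}{k}\exp\Big(\frac{(\ln H_k)^2}{2\ln c}\Big).\tag{3.5}$$
If $\beta<\infty$, the right side is at most $k^{\beta-1+o(1)}$. If $\beta<1$, then $x_k$ converges to a minimizer of $F$.

For $r=0$, the left side of (3.5) is $\|\nabla f(x_k)\|$.

*Proof.* Let $t_k=k^2/8+8$. Then $t_k\ge2k$, $t_{k+1}-t_k\le k/2$ and $t_{k+1}\le2t_k$. Define
$$V_k=\|x_k-x^*\|^2+k\eta_k\Delta_k+t_k\|d_k\|^2.$$
Let $d^\circ,V^\circ$ be $d_{k+1},V_{k+1}$ computed with $\eta_k$ in place of $\eta_{k+1}$. By Lemma 3.4(b),
$$\|d_{k+1}\|\le(1+\varepsilon_{k+1})\|d^\circ\|,\qquad V_{k+1}\le(1+\varepsilon_{k+1})^2V^\circ.$$

**Step 1. One iteration.** Expanding $\|x_{k+1}-x^*\|^2$ and using (3.3) with $e=0$ gives
$$\|x_{k+1}-x^*\|^2+2\eta_k\Delta_{k+1}\le\|x_k-x^*\|^2+\tfrac{2\eta_k}{k+1}\Delta_k-\rho_k\|d_k\|^2+2b_k.\tag{3.6}$$
Adding $k-1$ times (3.2) yields
$$V^\circ\le\|x_k-x^*\|^2+k\eta_k\Delta_k-\tfrac k2\|d_k\|^2+(k+1)b_k+t_{k+1}\|d^\circ\|^2.\tag{3.7}$$

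Put $Y=\eta_k(\nabla f(x_{k+1})-\nabla f(x_k))$ and $s=x_{k+1}-x_k$. Call $k$ *regular* if $\tau_{k+1}\ge2\eta_k/3$, that is, if $\|Y\|^2\le\frac32b_k$. For regular $k$, (3.4) and convexity of the square give
$$\|d^\circ\|^2\le(1-\rho_k)\|d_k\|^2+\rho_k^{-1}\|s-Y\|^2\le\|d_k\|^2-b_k/2.\tag{3.8}$$
Then (3.7) gives $V^\circ\le V_k$.

For irregular $k$ we have $\|Y\|\le\Gamma_k\|d_k\|$. Here $\Gamma_k=2$ if $\eta_{k+1}$ comes from the second branch, and $\Gamma_k=\eta_kL\ge2$ if it comes from the third. Thus $b_k\le\Gamma_k\|d_k\|^2$ and $\|d^\circ\|\le2\Gamma_k\|d_k\|$, and (3.7) gives $V^\circ\le9\Gamma_k^2V_k$.

**Step 2. Total amplification.** An irregular index multiplies the step by at most $2/3$. By Lemma 3.5, the number $N_k$ of irregular indices below $k$ is at most $K(1+\ln H_k)$.

Put $a=\max\{0,\ln(\eta_0LH_k)\}$. At the $i$-th index $j<k$ that leads to the third branch, $\ln\Gamma_j\le a-(i-1)\ln c$. These logarithms therefore sum to at most $a+a^2/(2\ln c)$. Consequently
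$$\sqrt{V_k}\le\sqrt{V_1}\,H_k\,6^{N_k}\exp\Big(a+\frac{a^2}{2\ln c}\Big).$$
Since $V_1\le K$ and $\eta_k\ge\underline\eta$, this proves (3.5). If $\beta<\infty$, then $H_k=k^{o(1)}$, and the stated exponent follows.

**Step 3. Convergence.** Let $\beta<1$, so that $\|d_k\|$ decays polynomially. For regular $k$, (3.8) implies
$$b_k\le2(\|d_k\|^2-\|d_{k+1}\|^2)+4\ln(1+\varepsilon_{k+1})\|d_{k+1}\|^2.$$
For irregular $k$, the same bound holds after adding $\eta_kL\|d_k\|^2+2\|d_{k+1}\|^2$ on the right. Hence $\sum b_k<\infty$ by (3.1).

For large $k$ we have $2\eta_k/(k+1)\le\underline\eta$. By (3.6), the sequence $U_k=\|x_k-x^*\|^2+\underline\eta\Delta_k$ then satisfies $U_{k+1}+\underline\eta\Delta_{k+1}\le U_k+2b_k$. Thus $\Delta_k\to0$, and $\|x_k-x^*\|$ converges for every minimizer $x^*$. The bounded sequence $x_k$ has a cluster point, which is a minimizer by lower semicontinuity. Taking this point as $x^*$ completes the proof. ∎

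### 3.3 Mini-Batch Quotients

Now let $m\ge2$. In the proofs we also toss a coin at $k=1$. Algorithm 1 is this process conditioned on an event of probability at least $1/2$. Almost sure statements therefore transfer, and failure probabilities at most double.

Let $\mathcal F_k$ be generated by the first $k$ batches and the first $k-1$ coins, and let $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. Let $\hat d_k,\hat e_k$ be the values of $d_k,e_k$ for $v=\hat v_k$, and put $Q_k=\|\hat d_k\|^2+\|\hat e_k\|^2$. The pair $(d_k,e_k)$ equals $(\bar d_k,0)$ with probability $1/m$ and $(\hat d_k,\hat e_k)$ otherwise. In both cases $\|d_k\|^2+\|e_k\|^2\le2Q_k$.

With $\ell_k=1+\ln k$, define
$$\Phi_k=\eta_k\Delta_k+\tfrac{m-1}2Q_k+\tfrac1{32}\|\hat e_k\|^2,\qquad X_k=x_k-x^*-(m-1)\hat e_k,$$
$$V_k=\|X_k\|^2+(k+k_0)\Phi_k+\eta_k^2\sigma^2\ell_k.$$
Paying for variance by the decrease of the estimator's norm goes back to [13], and $\Phi_k$ is a proximal relative of the potential in [4]. The shift in $X_k$ is the usual virtual-iterate device for momentum methods.

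Finally, put
$$\delta=\frac1{16m},\qquad B_k=\Big\{\tau_{k+1}<\frac{\eta_k}{1+\delta}\Big\},\qquad q_k=\mathbb P(B_k\mid\mathcal F_k),\qquad\alpha_k=\frac1{k\ell_k}+Lq_k\eta_k.$$
We estimate $\sqrt{V_k}$ instead of $V_k$. The event $B_k$ then costs $q_k\eta_kL$ instead of $q_k\eta_k^2L^2$, which is what makes the threshold sharp.

**Lemma 3.9.** There are $k_0$ and $C$, depending only on $m$, such that
$$\mathbb E_k\Big[\exp\big(-C(S_{k+1}-S_k)\big)\sqrt{V_{k+1}}\Big]\le(1+C\alpha_k)\sqrt{V_k}-\frac{kQ_k}{C\sqrt{V_k}}.$$

*Proof.* We drop the index $k$ and write $\theta=\theta_{k+1}$, $s=-\rho d$ and $\omega=(\sqrt Q+\eta\sigma)/k$. Let $\mathbb E'$ be the expectation over batch $k+1$, given $\mathcal F_k$ and the $k$-th coin. Implied constants depend only on $m$.

**Step 1. Removing the event $B$.** Put
$$Y=\eta(\mu_{k+1}-\nu_{k+1}),\quad U=Y\mathbf 1_B,\quad W=Y-U,\quad\bar W=\mathbb E'W,\quad N=\eta(\nu_{k+1}-\nabla f(x_k)).$$
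Then $\mathbb E'N=0$, $\mathbb E'\|N\|^2\le\eta^2\sigma^2$ and $b=\langle\bar W+\mathbb E'U,s\rangle$. The definition of $B$ and smoothness give
$$\|W\|^2\le(1+\delta)\langle W,s\rangle,\qquad\|W\|\le2\|d\|,\qquad\mathbb E_k\|U\|\le Lq\eta\sqrt{2Q}.\tag{3.9}$$

Let $d^\circ,e^\circ,V^\circ$ be $\hat d_{k+1},\hat e_{k+1},V_{k+1}$ computed with $\eta$ in place of $\eta_{k+1}$. Define
$$A=(1-\rho)\|d\|+\|s-W\|+\theta\|N-e\|,\qquad\tilde e=e+W-\bar W+\theta(N-e).$$
Since $\eta(\hat v_{k+1}-v_k)=Y+\theta(N-e)$, inequality (3.4) and the definition of $e^\circ$ give
$$\|d^\circ\|\le A+\|U\|,\qquad e^\circ=\tilde e+U-\mathbb E'U.\tag{3.10}$$
Let $\tilde\Phi,\tilde X,\tilde V$ be $\Phi_{k+1},X_{k+1},V_{k+1}$ with $(\eta,A,\tilde e)$ in place of $(\eta_{k+1},\|\hat d_{k+1}\|,\hat e_{k+1})$.

**Step 2. Descent.** By (3.9),
$$\begin{aligned}\mathbb E'\big[\|s-W\|^2+\|e+W-\bar W\|^2\big]&=\|s\|^2+\|e\|^2+2\mathbb E'\big[\|W\|^2-\langle W,s\rangle\big]-\|\bar W\|^2\\&\le(1+4\delta)\|d\|^2+\|e\|^2-\|\bar W\|^2,\end{aligned}$$
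and $\mathbb E'\|e+W-\bar W\|^2\le\|e\|^2+4\|d\|^2$. The terms of $A$ and $\tilde e$ containing $\theta$ or $1-\rho$ have conditional $L^2$ norm $O(\omega)$. They change these second moments by $O(\omega\sqrt Q+\omega^2)$. Replacing $\rho$ by $1$ in (3.2) causes an error of the same order.

Combine these estimates with (3.2). Using $m\ge2$ and $\langle\bar W,s\rangle-\frac12\|\bar W\|^2\le\frac12\|d\|^2$, we obtain
$$\begin{aligned}\mathbb E'\tilde\Phi\le{}&\eta\Delta+\tfrac m2(\|d\|^2+\|e\|^2)-\tfrac12\|\bar d\|^2-\tfrac14\|d\|^2+\tfrac1{32}\|e\|^2\\&+\langle\mathbb E'U,s\rangle+O(\omega\sqrt Q+\omega^2).\end{aligned}$$
Averaging over the coin gives
$$\tfrac m2\mathbb E_k(\|d\|^2+\|e\|^2)=\tfrac{m-1}2Q+\tfrac12\|\bar d\|^2,\quad\mathbb E_k\|d\|^2\ge\tfrac12\|\hat d\|^2,\quad\mathbb E_k\|e\|^2=(1-\tfrac1m)\|\hat e\|^2.$$
The first line of the bound on $\mathbb E'\tilde\Phi$ thus has mean at most $\Phi-Q/(32m)$. By (3.9) and Young's inequality,
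$$\mathbb E_k\tilde\Phi\le\Phi-\frac Q{64m}+C(Lq\eta Q+\omega^2).\tag{3.11}$$

**Step 3. Distance.** We have $\mathbb E_k\tilde e=(1-\theta)(1-\frac1m)\hat e$. Therefore
$$\mathbb E_k[\tilde X-X]=-\rho\,\mathbb E_k[d-e]+O(\sqrt Q/k),\qquad\mathbb E_k\|\tilde X-X\|^2=O(Q+\omega^2).$$
Also $X=y-x^*+O(\sqrt Q)$, so
$$\mathbb E_k\|\tilde X\|^2\le\|X\|^2-2\rho\,\mathbb E_k\langle d-e,y-x^*\rangle+C(\|X\|^2/k^2+Q+\omega^2).$$
Apply (3.3) together with $2(1-\rho)\eta\Delta\le\Phi$, $\mathbb E_kb\le C(1+Lq\eta)Q$ and $\mathbb E_k[\tilde\Phi-\eta\Delta_{k+1}]=O(Q+\omega^2)$. This gives
$$\mathbb E_k\big[\|\tilde X\|^2+2\tilde\Phi\big]\le\|X\|^2+\Phi+C_1(\|X\|^2/k^2+Q+Lq\eta Q+\omega^2),$$
where $C_1$ depends only on $m$.

Take $k_0=1+64mC_1$ and add $k+k_0-1$ times (3.11). Since $(k+k_0)Q\le2V$, $\eta^2\sigma^2\le V/\ell_k$ and $\ell_{k+1}-\ell_k\le1/k$, we get
$$\mathbb E_k\tilde V\le(1+C\alpha)V-\frac{kQ}{64m}.\tag{3.12}$$

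**Step 4. Restoring $B$ and changing the step.** The quantity $\sqrt V$ is a weighted Euclidean norm of $(X,\sqrt{\eta\Delta},\|\hat d\|,\hat e,\eta\sigma)$. By (3.10) and the triangle inequality,
$$\sqrt{V^\circ}\le\sqrt{\tilde V}+C\sqrt{k+k_0}\,(\|U\|+\|\mathbb E'U\|).$$
By (3.9), the last term has conditional mean at most $CLq\eta\sqrt V$. Using $\sqrt{\tilde V}\le(V+\tilde V)/(2\sqrt V)$ and (3.12), we find
$$\mathbb E_k\sqrt{V^\circ}\le(1+C\alpha)\sqrt V-\frac{kQ}{128m\sqrt V}.$$

Let $\lambda=\eta_{k+1}/\eta$. Passing from $\eta$ to $\eta_{k+1}$ moves the first entry of the vector by $(m-1)|\lambda-1|\|e^\circ\|$. By Lemma 3.4(b), it multiplies the sizes of the other entries by at most $\max\{1,\lambda\}$. So on every sample path
$$\sqrt{V_{k+1}}\le\big(\max\{1,\lambda\}+C|\lambda-1|\big)\sqrt{V^\circ}\le\exp\big((C+1)|\ln\lambda|\big)\sqrt{V^\circ}.$$
This completes the proof. ∎

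**Theorem 3.10.** Let $m\ge2$, and let $\eta_0>0$ and $l\ge1$ be arbitrary.

(a) For every problem in $\mathcal P(L,\sigma,R)$ and every $p\in(0,1)$, with probability at least $1-p$,
$$\Delta_k\le\frac{(1+\ln k)^C}{k}\exp\Big(\frac{KH_k}p\Big)\qquad\text{for all }k\ge1.$$
In particular, prescribed factors with $H_k=o(\ln k)$ give uniform convergence.

(b) Almost surely on the event $\{H_k=O(\ln k)\}$, the sequence $x_k$ converges to a minimizer of $F$, and
$$\Delta_k\le k^{-1+o(1)},\qquad\min_{j\le k}\operatorname{dist}(0,\partial F(y_j))\le k^{-1+o(1)}.$$

*Proof.* (a) Put $\Pi_k=\exp(CS_k)\prod_{j<k}(1+C\alpha_j)$. By Lemma 3.9, $M_k=\sqrt{V_k}/\Pi_k$ is a nonnegative supermartingale, and $\mathbb EM_1\le K$. By Lemma 3.5,
$$\ln\Pi_k\le K+C\ln H_k+C\ln\ell_k+CL\sum_{j<k}q_j\eta_j.\tag{3.13}$$

On $B_j$ we have $\eta_{j+1}\le\eta_j/(1+\delta)$. Hence
$$\frac{\eta_j}{H_j}-\frac{\eta_{j+1}}{H_{j+1}}\ge\frac{\mathbf 1_{B_j}}{16m+1}\cdot\frac{\eta_j}{H_j}.$$
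Summing and taking expectations shows that $Z=\sum_jq_j\eta_j/H_j$ satisfies $\mathbb EZ\le(16m+1)\eta_0$.

By Markov's inequality and Lemma 3.3(a), with probability at least $1-p$ both $Z$ and $\sup_kM_k$ are at most $K/p$. The sum in (3.13) is at most $ZH_k$, and $k\underline\eta\Delta_k\le M_k^2\Pi_k^2$. Enlarging the constants gives (a).

(b) If $H_k=O(\ln k)$ and $Z<\infty$, dominated convergence gives
$$\frac1{\ln k}\sum_{j<k}q_j\eta_j=\sum_{j<k}\frac{q_j\eta_j}{H_j}\cdot\frac{H_j}{\ln k}\longrightarrow0.$$
Thus $\Pi_k=k^{o(1)}$. By Lemmas 3.3(a) and 3.9, $M_k$ is bounded and $\sum kQ_k/(\sqrt{V_k}\,\Pi_{k+1})<\infty$. Therefore
$$\Delta_k+Q_k\le k^{-1+o(1)},\qquad\|x_k-x^*\|\le k^{o(1)},\qquad\sum_kk^aQ_k<\infty\ \text{ for all }a<1.\tag{3.14}$$
The vector $(d_k-e_k)/\eta_k+\nabla f(y_k)-\nabla f(x_k)$ belongs to $\partial F(y_k)$ and has norm at most $K\sqrt{Q_k}$. Both rates follow from (3.14).

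It remains to prove convergence of the iterates. Fix any minimizer $x^*$, and put $g_k=v_k-\nabla f(x_k)$ and $z_k=\rho_k\eta_k(x_k-x^*)$. From (3.3),
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\langle z_k,g_k\rangle+\tfrac{2\eta_k}{k+1}\Delta_k+C(1+\eta_kL)Q_k.\tag{3.15}$$
The last two terms are summable by (3.14).

Given $\mathcal F_k$ and the $k$-th coin, $g_{k+1}$ has mean $(1-\frac1m)(1-\theta_{k+1})g_k$. Its centered part $D_{k+1}$ has conditional second moment at most $K(Q_k+k^{-2})$. We have the identity
$$g_k=m(g_k-g_{k+1})+mD_{k+1}-(m-1)\theta_{k+1}g_k.$$
Pair it with $z_k$ and sum over $k$. The third series converges absolutely by (3.14), and the second converges by Lemma 3.3(b). For the first, note that $\|g_k\|\le K\sqrt{Q_k}$ and
$$\|z_{k+1}-z_k\|\le k^{o(1)}\big(\sqrt{Q_k}+S_{k+1}-S_k+k^{-2}\big).$$
By (3.1) and (3.14), $\langle z_k,g_k\rangle\to0$ and $\sum\|z_{k+1}-z_k\|\|g_{k+1}\|<\infty$. So the first series converges by summation by parts.

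Hence $\sum\langle z_k,g_k\rangle$ converges, and (3.15) shows that $\|x_k-x^*\|$ converges. Almost surely on our event, this holds for a countable dense set of minimizers, and therefore for all minimizers. Since $\Delta_k\to0$, we conclude as in Theorem 3.8. ∎

## 4 Worst-Case Examples

Both thresholds are attained with $n=2$ and $r=0$. The first example exploits the number of divisions by $c$ needed to correct a long step. The second exploits the time a mini-batch needs to detect that the step is long.

### 4.1 A Noise-Free Problem

**Theorem 4.1.** Let $L>0$, $\eta_0\ge1/L$, $c\ge2$ and $m\ge1$. In each case below there are a convex $L$-smooth function $f$ on $\mathbb R^2$, with a unique minimizer, and a starting point for which the noise-free run of Algorithm 1 has the stated property.

(a) For any prescribed factors with $0<\beta<\infty$,
$$\limsup_{k\to\infty}\frac{\ln\|\nabla f(x_k)\|}{\ln k}=\beta-1.$$

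(b) For the original rule,
$$\limsup_{k\to\infty}\frac{\ln\|\nabla f(x_k)\|}{(\ln k)^2}\ge\frac1{2\ln c}.$$

In case (b), and in case (a) with $\beta>1$, both $x_k$ and $f(x_k)$ are unbounded.

*Proof.* We take $f(u,w)=\varphi(u)+\lambda w^2/2$ with $\lambda\in[L/2,L]$. We construct the values $a_k=\varphi'(u_k)>0$ along the trajectory, starting from $u_1=0$ and $a_1=1$. With $h_k=\rho_k\eta_k$,
$$u_{k+1}=u_k-h_ka_k,\qquad w_{k+1}=(1-h_k\lambda)w_k.$$

**Step 1. Prescribing a quotient.** Let $w_k\ne0$ and $\omega_k=h_k\lambda^2|w_k|/a_k$. The choice $a_{k+1}=(1-t)a_k$ gives
$$\tau_{k+1}=\frac{h_kt+\omega_k^2/\lambda}{t^2+\omega_k^2}.$$
To obtain a given value $\tau\ge1/\lambda$, we solve $\tau t^2-h_kt+(\tau-1/\lambda)\omega_k^2=0$. The roots are real when
$$2\lambda^2\sqrt{\tau(\tau-1/\lambda)}\,|w_k|\le a_k,\tag{4.1}$$
and they then satisfy
$$0\le t_-\le\min\{\omega_k,h_k/(2\tau)\},\qquad h_k/(2\tau)\le t_+\le h_k/\tau.$$
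For either root, the slope $(a_k-a_{k+1})/(u_k-u_{k+1})=t/h_k$ lies in $[0,\lambda]$.

**Step 2. The step sizes in one cycle.** The run consists of cycles $j=1,2,\dots$. A cycle starts at an index $\kappa$ with $\eta_\kappa\ge1/(2\lambda)$, and the first has $\kappa=1$. Its parameters are a large integer $T$ and a number $\gamma\in(0,1/4]$. It has four phases.

1. *Growth, $\kappa\le k<T$.* Prescribe $\tau_{k+1}=2\eta_k$. Then $\eta_k=\eta_\kappa H_k/H_\kappa$ in case (a), and $\eta_k=\eta_\kappa+(k-\kappa)/2$ in case (b). In both cases $\eta_T\to\infty$ as $T\to\infty$.

2. *Tuning, $T\le k<T+i$, where $i=\lceil\log_2(3c)\rceil$.* Define the integer $J$ by $3\le\eta_T\lambda c^{-J}<3c$. Put $T'=T+i+J$ and $\eta'=c^J(1+\gamma)/(\rho_{T'}\lambda)$. Then $1<\eta_T/\eta'<2^i$. Prescribe $\tau_{k+1}=(\eta'/\eta_T)^{1/i}\eta_k$. The second branch applies, and $\eta_{T+i}=\eta'$.

3. *Burst, $T+i\le k<T'$.* Take $t=0$, so that $\tau_{k+1}=1/\lambda$. The third branch applies, because $\eta_k\lambda=c^{T'-k}(1+\gamma)/\rho_{T'}\ge2$.

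4. *Reset, $k=T'$.* Now $h_{T'}\lambda=1+\gamma$, so $w_{T'+1}=-\gamma w_{T'}$. Prescribe $\tau_{T'+1}=\eta^*$ for some $\eta^*\in(1/\lambda,1/(\rho_{T'}\lambda))$. The second branch applies, and the next cycle starts at $T'+1$ with step $\eta^*$.

We require $h_k\lambda\ne1$ throughout a growth phase of any length. This excludes only countably many values of $\lambda$ in the first cycle, and countably many values of the preceding $\eta^*$ in later cycles.

**Step 3. Realizing the cycle.** Fix an upper bound $\bar\eta_k\ge\eta_k$. In case (a) take $\bar\eta_k=D\exp(D\sqrt{\ln k})$ with $D$ large, and in case (b) take $\bar\eta_k=\eta_0+k$. In cycle $j$ put $\alpha_j=2^{-j}/(T\bar\eta_{2T})$, and let $\alpha_0=1$.

Suppose that $a_\kappa\in[\alpha_{j-1}/16,\alpha_{j-1}]$ and that $w_\kappa$ has the size which makes
$$|w_T|=\alpha_j\lambda^{-1}(\eta_T\lambda)^{-i-2}.\tag{4.2}$$
In the growth phase, $|w_{k+1}|\ge2|w_k|$ from some fixed index on. So the required $|w_\kappa|$ tends to $0$ as $T\to\infty$, and $\sum_{k=\kappa}^T|w_k|\le3|w_T|$ for large $T$. Each tuning step multiplies $|w_k|$ by a number in $[1,\eta_T\lambda]$. Hence, for large $T$ and all $\gamma$,
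$$\eta_T\lambda^2\sum_{k=\kappa}^{T+i}|w_k|\le\alpha_j/16.\tag{4.3}$$
It follows that (4.1) holds in the first two phases as long as $a_k\ge\alpha_j/4$.

In the growth phase use the root $t_+\in[1/8,1/2]$ while $a_k>\alpha_j$. After $O(\ln T)$ steps, and so before time $T$, we have $a_k\in(\alpha_j/2,\alpha_j]$. From then on use $t_-$. By (4.3), these roots sum to at most $1/4$ as long as $a_k\ge\alpha_j/4$. By induction, $a_k\ge3\alpha_j/8$ up to time $T'$.

The number $|w_{T'}|$ is a positive continuous function of $\gamma\in[0,1/4]$. We may therefore choose $\eta^*$ so close to $1/\lambda$ that (4.1) holds at the reset for all $\gamma$. There $t_-\le5/8$, so $a_{T'+1}\in[\alpha_j/16,\alpha_j]$.

It remains to arrange (4.2). In the first cycle we choose $w_1$. For a later cycle, the index $\kappa$, the step $\eta_\kappa$ and the interval containing $a_\kappa$ do not depend on the preceding $\gamma$. So we first choose $T$ large. We then choose the preceding $\gamma$, by the intermediate value theorem, so that the preceding reset produces the required small $|w_\kappa|$.

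**Step 4. The function.** We may assume $T'+1\le2T$ in every cycle. Since $\bar\eta_{k+1}/\bar\eta_k\to1$, the steps of cycle $j\ge2$ that use $t_+$ move $u$ by at most
$$\sum_{p\ge0}\bar\eta_{\kappa+p}\,\alpha_{j-1}(7/8)^p=O(\bar\eta_\kappa\alpha_{j-1})=O(2^{-j}).$$
The other steps move it by at most $2T\bar\eta_{2T}\alpha_j=2^{1-j}$. Thus $u_k$ decreases to a finite limit $u_\infty$, and $a_k\to0$.

Let $\varphi'$ interpolate the points $(u_k,a_k)$ linearly. Put $\varphi'=1$ to the right of $u_1$ and $\varphi'(u)=\lambda(u-u_\infty)$ for $u\le u_\infty$. By Step 1, $\varphi'$ is nondecreasing and $\lambda$-Lipschitz. So $f$ is convex and $L$-smooth, its unique minimizer is $(u_\infty,0)$, and Algorithm 1 follows the constructed trajectory.

**Step 5. The size of the bursts.** During a burst, $h_k\lambda-1\ge c^{T'-k}/4$. Hence $|w_{T'}|\ge4^{-J}c^{J(J+1)/2}|w_T|$. For fixed $j$ and $T\to\infty$, (4.2) gives, uniformly in $\gamma$,
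$$\ln\|\nabla f(x_{T'})\|\ge\frac{(\ln\eta_T)^2}{2\ln c}-\ln T-O(\ln\bar\eta_{2T}).$$

In case (a), $\ln\eta_T=\ln H_T+O(1)$ and the error term is $O(\sqrt{\ln T})$. Take $T$ far along a sequence that realizes (1.4). The right side is then at least $(\beta-1-1/j)\ln T'$. Theorem 3.8 gives the matching upper bound.

In case (b), $\ln\eta_T=\ln T+O(1)$. For large $T$ the right side is at least $(1-1/j)(\ln T')^2/(2\ln c)$. This completes the proof. ∎

### 4.2 A Problem with One Rare Sample

**Theorem 4.2.** Fix $L,\sigma,R,\eta_0>0$, $l,m\ge1$, and prescribed factors with $\limsup H_k/\ln k>0$. There is $p_0>0$ such that, for infinitely many $T$, some problem in $\mathcal P(L,\sigma,R)$ with $n=2$ and $r=0$ satisfies
$$\mathbb P\Big(\max_{T\le k\le2T}\Delta_k\ge\frac{\sigma^2}{2L}\Big)\ge p_0.$$
If $\limsup H_k/\ln k=\infty$, any $p_0<1$ is possible.

Consequently, for $m\ge2$ and prescribed factors, **Algorithm 1 converges uniformly if and only if $H_k=o(\ln k)$.**

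*Proof.* **Step 1. The problem.** Put $\bar\eta_k=\eta_0H_k$, and let $T$ be large along a sequence that realizes the upper limit. Set
$$q=\max\Big\{\frac{64}{L\bar\eta_T},\frac1{(\ln T)^2}\Big\},\quad\lambda=\frac{qL}2,\quad M=\frac{2\sigma}{L\sqrt q},\quad a=\frac R{2T\bar\eta_T},\quad g=\frac{3a}{4\lambda}.$$
Then $q\to0$, $\lambda\bar\eta_T\ge32$, $g\le3R/(256T)$ and $2\sigma/L\le M=O(\ln T)$.

Take unit vectors $z_1,z_2$ with $\langle z_1,z_2\rangle=-1/2$, and use the coordinates $A=\langle z_1,x\rangle$ and $B=\langle z_2,x\rangle$. The vector $z=z_1+z_2/2$ has coordinates $(3/4,0)$. Define $h$ by $h(0)=0$ and $h'(t)=\min\{\max\{t,0\},M\}$. Let $\xi=1$ with probability $q$ and $\xi=0$ otherwise, and put
$$\Lambda(x;\xi)=-a(A+B/2)+\xi\,\tfrac L2\big(h(A)+h(B)\big).$$
Both losses are convex and $L$-smooth. The gradient variance is at most $q(LM/2)^2=\sigma^2$. The minimizer of $f$ has coordinates $(4g/3,2g/3)$.

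Start at $x_1=-a\big(\sum_{k=1}^{T-1}\rho_k\bar\eta_k\big)z$. Then $\|x_1\|\le R/2$, so the problem lies in $\mathcal P(L,\sigma,R)$ for large $T$. On the segment from $x_1$ to $0$, both losses have gradient $-az$. Hence $\eta_k=\bar\eta_k$ and $v_k=-az$ for $k\le T$, and $x_T=0$.

**Step 2. The event.** Let $J=\lceil4m\ln T\rceil\le T$. Let $\mathcal E$ be the event that iterations $T+1,\dots,T+J$ sample only $\xi=0$ and contain at least $2\ln T$ refreshes. By independence and Chebyshev's inequality,
$$\mathbb P(\mathcal E)\ge(1-o(1))\exp(-2lqJ),\qquad qJ\le\frac{256m\ln T}{L\eta_0H_T}+o(1).$$
This probability is bounded away from zero, and it tends to one if $H_T/\ln T\to\infty$. On $\mathcal E$ all sampled gradient differences vanish. So $\eta_k\ge\bar\eta_T$ for $T\le k\le T+J$.

**Step 3. Growth between refreshes.** Work on $\mathcal E$. Let $i<i'$ be consecutive refresh times in the window, and let $(A,B)$ and $(A',B')$ be the coordinates of $x_i$ and $x_{i'}$. For $i\le k<i'$,
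$$v_k=-az+\frac{i+1}{k+1}\,\lambda\big(h'(A)z_1+h'(B)z_2\big).$$
Put $\Gamma=\lambda\sum_k\frac{i+1}{k+1}\rho_k\eta_k$ and $\Gamma'=\lambda\sum_k\rho_k\eta_k$, with both sums over $i\le k<i'$. Then $\Gamma\ge16$, $\Gamma'\le2\Gamma$, and
$$A'=A-\Gamma h'(A)+\tfrac\Gamma2h'(B)+\Gamma'g,\qquad B'=B-\Gamma h'(B)+\tfrac\Gamma2h'(A).$$

Consider the property
$$P:=\max\{A,B\}\ge4g,\qquad-4P\le\min\{A,B\}\le0.\tag{4.4}$$
It holds at the first refresh after $T$, where $B=0$ and $A\ge3R/(16T)\ge16g$.

Suppose (4.4) holds and $P\le M$. The coordinate equal to $P$ is mapped into $[-\Gamma P,0]$, because $\Gamma'g\le\Gamma P/2$. The other coordinate becomes at least $(\Gamma/2-4)P\ge\Gamma P/4$. Thus (4.4) persists, and $P$ grows by a factor of at least $4$.

For large $T$ we have $4^{2\ln T-1}\cdot3R/(16T)>M$. So $P>M$ at some refresh in the window.

**Step 4. The objective gap.** The function $f$ is the sum of a function of $A$ and a function of $B$, each with nonpositive minimum. For large $T$ we have $a\le\lambda M/4$. At a point with $P>M$, the gap is therefore at least
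$$\lambda h(P)-aP\ge\Big(\frac{\lambda M}2-a\Big)P\ge\frac{\lambda M^2}4=\frac{\sigma^2}{2L}.$$
The equivalence now follows from Theorem 3.10(a). ∎

**Remark 4.3.** On $\mathcal E$, the decreasing branches of (1.3) are not used up to time $T+J$. The lower bound therefore holds for every step-size rule, combined with this estimator, that grows by $1+\varepsilon_k$ as long as all sampled gradient differences have vanished. In particular, an immediate cut to the secant estimate, as in [12, 17], cannot raise the logarithmic threshold.

## 5 Conclusion

We have determined how much step-size growth the BB test of PSGA can control. With exact quotients, the worst-case exponent of the last gradient norm is $\beta-1$, so the threshold is $\exp\sqrt{2\ln c\,\ln k}$. With mini-batch quotients, uniform convergence holds exactly when $H_k=o(\ln k)$. The original factor $1+1/\tau_k$ can cause divergence. Replacing it by $1+1/(2k(1+\ln k))$ gives almost sure convergence of the iterates and the rate $k^{-1+o(1)}$, without knowledge of $L$.

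Our constants are not optimized, and the bound in Theorem 3.10(a) deteriorates quickly with $m$, $\eta_0L$ and $1/p$. Two questions are not settled here. One is convergence in the noise-free boundary case $\beta=1$. The other is whether $O(\ln k)$ is also necessary for almost sure convergence on each fixed stochastic problem, since the problem in Theorem 4.2 depends on $T$.
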